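\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{defi}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{obs}{Observation}
\newtheorem{coro}{Corollary}
\newcommand{\X}{\mathbb X}
\newcommand{\Y}{\mathbb Y}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\mx}{\mathrm x}
\newcommand{\my}{\mathrm y}
\newcommand{\mz}{\mathrm z}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\lip}{\mathrm{lip}}

\title{What Else Can Go in the Mix?\\ Wasserstein Classification and Regression with Structured Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent\textbf{Problem definition:} Belbasi, Selvi and Wiesemann proved that linear Wasserstein classification and regression with mixed features can be solved in polynomial time. Their theorem requires the discrete support to be a product of one-hot encodings, which excludes logical constraints, rankings and interaction effects. It also requires a bounded hypothesis set and, unless the loss is piece-wise affine, unrestricted continuous features.\\
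\textbf{Methodology/results:} We prove polynomial time solvability for every discrete support over which linear functions can be optimized in polynomial time. The continuous features may be confined to a box, the coefficients are unrestricted, and the running time is nearly linear in the sample size. For the logistic, smooth hinge and Huber losses we prove a converse: under the Hamming metric, and given points that affinely span the support, any learning algorithm yields a linear optimization algorithm. We deduce complexity dichotomies for minor-closed classes of interaction graphs and for Boolean constraint languages with constants.\\
\textbf{Managerial implications:} Whether a given set of feature dependencies can be modeled exactly and efficiently can be read off from an ordinary combinatorial optimization problem. Hierarchies, rankings and tree-like interactions are tractable. General pairwise interactions and mutual exclusions make robust logistic regression NP-hard.
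\end{abstract}

\section{Introduction}

Wasserstein learning fits a prediction model against all distributions near the empirical one. For linear models with continuous features, the standard instances reduce to small convex programs \cite{SMK15,SKM19}. Discrete features introduce exponentially many constraints. The main theorem of Belbasi, Selvi and Wiesemann \cite[Theorem~3]{BSW}, which extends \cite{SBHW}, shows that the problem nevertheless remains solvable in polynomial time.

That theorem assumes that the discrete features vary independently and enter the model additively. Many datasets violate this assumption. A diagnosis code implies its parent codes, a ranking lists each product once, and an interaction term is determined by its factors. The separation routine of \cite{BSW} fixes the number of altered features and then selects them by sorting. Its correctness depends on the product structure, and the subproblem that it solves is NP-hard already for hierarchies.

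We determine how far polynomial time solvability extends. Our contributions are the following.
\begin{enumerate}
\item[(i)] On the \emph{algorithmic side}, a linear optimization oracle for the discrete support suffices (Theorem~\ref{thm:main}). The same theorem admits box supports for the continuous features under losses that are not piece-wise affine, and it needs no bound on the coefficients.
\item[(ii)] On the \emph{hardness side}, linear optimization over the support reduces to learning for each of the three smooth losses in \cite{BSW} (Theorem~\ref{thm:converse}). The reduction keeps the support unchanged, imposes no constraints on the coefficients, and uses only the fitted model. We show that it fails for the hinge loss unless P${}={}$NP.
\item[(iii)] On the \emph{modeling side}, we classify which interaction graphs and which logical constraints are tractable (Corollaries~\ref{cor:graphs} and~\ref{cor:logic}).
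\end{enumerate}

Apart from \cite{BSW,SBHW}, the closest work is that of Sun et al.\ \cite{SJGV}. They treat logistic regression with weighted Hamming distances by dynamic programming, again over product supports and with unrestricted continuous features. For box supports in portfolio selection, Hsieh and Gan \cite{HG} give an exact formulation of exponential size and a $\delta$-accurate one whose size grows as $\delta^{-1/2}$. Our running times are polynomial in $\log(1/\delta)$. The oracle methods of Chen et al.\ \cite{CFS} concern piece-wise concave losses on convex supports, and Villuendas et al.\ \cite{VBM} apply linear oracles to the decision set. Subramanyam et al.\ \cite{SEK} study binary supports in two-stage conic programs.

Several of our tools are classical. Algorithm~\ref{alg} is the bicriteria search of \cite{ES,AN}, and maximizing a convex function through a low-dimensional projection is standard in convex combinatorial optimization \cite{OR,Onn}. Our converse uses ratio augmentation \cite{SWZ,SW} and a finite-support version of the small-radius expansions in \cite{GCK}. Its main new ingredient is a dataset whose fitted model reveals the best augmentation step.

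Section~\ref{sec:model} states the problem, and Section~\ref{sec:sep} develops the separation scheme. Section~\ref{sec:complexity} contains the two main theorems, which Section~\ref{sec:examples} applies to interactions and logical constraints. Section~\ref{sec:end} concludes. The proofs appear in the e-companion.

\textbf{Notation.} We write $\B=\{0,1\}$ and $[N]=\{1,\dots,N\}$. The $j$-th unit vector is $\mathbf e_j$, the dual of a norm is $\|\cdot\|_*$, and $\lip(L)$ is the Lipschitz modulus of $L$. A \emph{box} is a product of closed, possibly unbounded, intervals. A \emph{spanning set} of $\Z$ is a subset of $\Z$ with the same affine hull. NP-hardness refers to Turing reductions, with all numbers encoded in binary.

\section{Mixed-Feature Wasserstein Classification and Regression}\label{sec:model}

The data are $\xi^n=(x^n,z^n,y^n)\in\Xi=\X\times\Z\times\Y$, $n\in[N]$. Here $\X\subseteq\R^{M_\mx}$ is a box, and $\Y$ is $\{\pm1\}$ in classification and a closed interval in regression.

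\begin{defi}[Discrete Support]
A discrete support with $K\ge1$ features is a nonempty set $\Z\subseteq\B^{M_\mz}$ of vectors $z=(z_1,\dots,z_K,z_{K+1})$. Each block $z_m\in\{0,\mathbf e_1,\dots,\mathbf e_{k_m-1}\}$, $m\in[K]$, encodes a feature with $k_m\ge2$ values. The possibly empty block $z_{K+1}$ of \emph{derived features} is a function of the other blocks. A \emph{linear oracle} for $\Z$ returns, for any rational $c$, a maximizer of $c^\top z$ over $\Z$.
\end{defi}

The supports in \cite{BSW} are those that contain all combinations of feature values and no derived features.

Let $h(z,z')$ be the number of indices $m\in[K]$ with $z_m\ne z'_m$. This count is affine in $z$:
\begin{equation}\label{eq:affine}
h(z,z')=a(z')^\top(z-z').
\end{equation}
Here block $m\in[K]$ of $a(z')$ is the all-ones vector if $z'_m=0$ and is $-z'_m$ otherwise, and block $K+1$ is zero. We use the ground metric of \cite{BSW},
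\[
d(\xi,\xi')=\|x-x'\|+\kappa_\mz d_\mz(z,z')+\kappa_\my d_\my(y,y'),\qquad d_\mz=h^{1/p},
\]
with $p\ge1$ and $\kappa_\mz,\kappa_\my\in(0,\infty)$. The term $d_\my$ is the indicator of $y\ne y'$ in classification and $|y-y'|$ in regression.

A model $\beta=(\beta_0,\beta_\mx,\beta_\mz)\in\R^M$, $M=1+M_\mx+M_\mz$, assigns the \emph{score} $e=\beta_0+\beta_\mx^\top x+\beta_\mz^\top z$. Its loss $l_\beta(\xi)$ is $L(ye)$ in classification and $L(e-y)$ in regression. Let $R(\beta)=\frac1N\sum_n l_\beta(\xi^n)$ be the empirical risk. The learning problem is
\begin{equation}\label{eq:problem}
\mathop{\mathrm{minimize}}_{\beta\in\R^M}\quad F(\beta):=\sup\bigl\{\mathbb E_{\mathbb Q}[l_\beta]:\mathrm W(\mathbb Q,\widehat{\mathbb P}_N)\le\epsilon\bigr\},
\end{equation}
where $\epsilon>0$, $\widehat{\mathbb P}_N$ is the empirical distribution, and $\mathrm W$ is the type-1 Wasserstein distance on $(\Xi,d)$. A model is \emph{$\delta$-optimal} if $F(\beta)\le\inf F+\delta$.

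The function $L:\R\to\R_+$ is fixed, convex, Lipschitz continuous and not constant. In regression we also require $L(e)\to\infty$ as $|e|\to\infty$. Its asymptotic slopes are $\ell_\sigma=\lim_{e\to\infty}L(\sigma e)/e$ for $\sigma=\pm1$. We assume that $L$, $\ell_{\pm1}$, the norm and its dual can be evaluated to $k$ binary places in time polynomial in $k$ and the length of the argument. These assumptions cover the hinge, pinball (at levels in $(0,1)$) and $\tau$-insensitive losses, as well as the three \emph{smooth losses} of \cite{BSW}:
\begin{itemize}
\item the log-loss $\log(1+\exp(-e))$, for classification;
\item the smooth hinge loss, equal to $\frac12-e$ for $e\le0$ and $\frac12\max\{1-e,0\}^2$ otherwise, for classification;
\item the Huber loss with rational threshold $\tau>0$, equal to $e^2/2$ for $|e|\le\tau$ and $\tau|e|-\tau^2/2$ otherwise, for regression.
\end{itemize}

Strong duality holds for upper semicontinuous losses on Polish spaces \cite[Theorem~1]{BM}. In our setting it reads as follows.

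\begin{obs}\label{obs:dual}
Let $G_n(\beta,\lambda)=\sup_{\xi\in\Xi}\{l_\beta(\xi)-\lambda d(\xi,\xi^n)\}$. Then
\begin{equation}\label{eq:dual}
F(\beta)=\inf_{\lambda\ge0}\Bigl\{\lambda\epsilon+\frac1N\sum_{n\in[N]}G_n(\beta,\lambda)\Bigr\}.
\end{equation}
\end{obs}

\section{Separation Scheme}\label{sec:sep}

To maximize over $z$ in $G_n$, Algorithm~2 of \cite{BSW} optimizes a linear function over each slice $\{z\in\Z:h(z,z^n)=k\}$. A linear oracle does not make this subproblem easy. For a graph $(V,E)$, consider the hierarchy
\[
\Z=\{z\in\B^{V\cup E}:z_e\le z_v\text{ whenever }v\in e\}.
\]
Linear optimization over $\Z$ is a minimum cut problem. However, a point at Hamming distance $k+\binom k2$ from the origin can select at least $\binom k2$ edges if and only if the graph has a $k$-clique.

The slices can be avoided. The maximand in $G_n$ is a jointly convex function of the two numbers $h(z,z^n)$ and $\beta_\mz^\top z$. Only the vertices of a polygon therefore matter, and there are few of them because the first number takes at most $K+1$ values. Algorithm~\ref{alg} finds these vertices.

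\begin{algorithm}[ht]
\caption{Candidates for a Most Violated Constraint}\label{alg}
\begin{algorithmic}
\Require A rational vector $w$ and a point $z^n\in\Z$. Write $a=a(z^n)$.
\State Set $\mathcal Z=\{z^n\}$.
\For{$\omega\in\{w,-w\}$}
\State Let $z^+$ maximize $(\omega+(1+\|w\|_1)a)^\top z$ over $\Z$, and add it to $\mathcal Z$.
\State If $z^+\ne z^n$, place $(z^n,z^+)$ on a list.
\While{the list is nonempty}
\State Remove a pair $(z,z')$ and set $c=\omega-\dfrac{\omega^\top(z'-z)}{a^\top(z'-z)}\,a$.
\State Let $z''$ be the oracle's answer for $c$.
\State If $c^\top z''>c^\top z$, add $z''$ to $\mathcal Z$ and place $(z,z'')$ and $(z'',z')$ on the list.
\EndWhile
\EndFor
\State Return $\mathcal Z$.
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:sep}
Algorithm~\ref{alg} makes at most $4K$ oracle calls, each of polynomial encoding length, and returns at most $2K+1$ points. For every convex $\Phi:[0,K]\times\R\to\R$, one of them maximizes $\Phi(h(z,z^n),w^\top z)$ over $\Z$.
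\end{thm}

The proof also applies to Hamming distances with positive integer weights, with $K$ replaced by the total weight.

\section{Complexity Analysis}\label{sec:complexity}

\begin{thm}[Linear Optimization Suffices]\label{thm:main}
Let $\Z$ be any discrete support given by a linear oracle. Assume one of the following:
\begin{enumerate}
\item[(i)] $\X=\R^{M_\mx}$;
\item[(ii)] $\X$ is any box, and the norm is $\|\cdot\|_1$ or $\|\cdot\|_\infty$;
\item[(iii)] $\X$ is any box, the norm is $\|\cdot\|_q$ for a fixed rational $q>1$, and $L$ is the log-loss or is piece-wise polynomial with finitely many pieces and rational data.
\end{enumerate}
Let the input numbers be rationals of at most $b$ bits, and let $\delta\in(0,1)$. Then a $\delta$-optimal model for~\eqref{eq:problem}, and the optimal value to within $\delta$, can be computed deterministically with
\[
N\cdot\poly\bigl(M,b,\log N,\log(1/\delta)\bigr)
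\]
bit operations and oracle calls.
\end{thm}

Each case covers all six losses listed in Section~\ref{sec:model}, with rational parameters. Admissible supports include hierarchies, rankings encoded by position, spanning trees and matchings. Theorem~\ref{thm:main} also goes beyond \cite[Theorem~3]{BSW} for product supports. That result needs a compact hypothesis set, runs the ellipsoid method in more than $N$ dimensions, and does not cover smooth losses on bounded boxes.

For piece-wise affine losses, \cite{BSW} also allow general conic supports $\X$. Their reformulation treats each $z$ separately, and its constraints are convex in $(h(z,z^n),\beta_\mz^\top z)$. Replacing their Algorithm~2 with Algorithm~\ref{alg} thus extends that case, under their other hypotheses, to every support with a linear oracle.

We next ask whether the oracle is necessary. Hardness of evaluating $F$ at an arbitrary $\beta$ would not settle this question, since the difficult models might never be optimal. For the smooth losses, we show that the data can force the learner to choose them.

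\begin{thm}[Linear Optimization Is Necessary]\label{thm:converse}
Fix one of the three smooth losses and a rational $p\ge1$. Suppose that we are given a spanning set of $\Z$ and a routine that returns $\delta$-optimal models for instances of~\eqref{eq:problem} with support $\Z$. The routine need only handle $\X=\R$ in classification, and $M_\mx=0$, $\Y=\R$ in regression. Let $c$ be an integer vector.
\begin{enumerate}
\item[(i)] If $p=1$, then $c^\top z$ can be maximized over $\Z$ in polynomial time, using $\mathcal O(K\log(2+\|c\|_1))$ calls to the routine.
\item[(ii)] For any such $p$, given also a membership test for $\Z$, the maximization can be done with time and calls polynomial in $\|c\|_1$ and the encoding length of the spanning set.
\end{enumerate}
\end{thm}

A linear oracle produces a spanning set in polynomial time: repeatedly maximize and minimize a basis of the linear functions that are constant on the points found so far. For $p=1$ and the smooth losses, the two theorems therefore give an exact characterization. \emph{A family of supports admits polynomial time linear optimization if and only if it admits both polynomial time learning and the polynomial time construction of spanning sets.}

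\section{Comparison of Tractable and Intractable Supports}\label{sec:examples}

In both corollaries below, $L$ is one of the smooth losses, $p\ge1$ is any fixed rational, and the continuous features are as in Theorem~\ref{thm:main}. The task is to output a $\delta$-optimal model.

\subsection{Interaction Effects}

A model with binary features and pairwise interactions along a graph $H=([K],E)$ has the support
\[
\Z_H=\bigl\{(u,(u_iu_j)_{ij\in E}):u\in\B^K\bigr\}.
\]

\begin{coro}\label{cor:graphs}
Let $\mathcal H$ be a minor-closed class of graphs. Learning over the supports $\Z_H$, $H\in\mathcal H$, takes polynomial time if $\mathcal H$ has bounded treewidth, and it is NP-hard otherwise.
\end{coro}

\subsection{Logical Constraints}

Let $\Gamma$ be a finite set of Boolean relations that contains the constants $\{0\}$ and $\{1\}$. A \emph{$\Gamma$-support} is the solution set $\Z\subseteq\B^K$ of a given conjunction of constraints from $\Gamma$.

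\begin{coro}\label{cor:logic}
Learning over $\Gamma$-supports takes polynomial time if
\begin{enumerate}
\item[(i)] every relation in $\Gamma$ is a conjunction of constants and implications $z_i\le z_j$, or
\item[(ii)] every relation in $\Gamma$ is a conjunction of constants and constraints $z_i=z_j$, $z_i\ne z_j$.
\end{enumerate}
For every other $\Gamma$ it is NP-hard.
\end{coro}

For the corresponding classification of linear optimization, see Jonsson \cite{Jon}.

Corollary~\ref{cor:logic} shows that mutual exclusions $z_i+z_j\le1$ make logistic regression NP-hard. They are harmless for the hinge loss.

\begin{prop}\label{prop:hinge}
Consider classification with $L(e)=\max\{1-e,0\}$, $p=1$ and $\X=\R^{M_\mx}$. Let $\Z\subseteq\B^K$ be closed under changing ones to zeros. Then every model that is $\delta$-optimal for the support $\B^K$ is $\delta$-optimal for $\Z$.
\end{prop}

The independent sets of a graph form such a support, and $0,\mathbf e_1,\dots,\mathbf e_K$ span it. Hence Theorem~\ref{thm:converse} does not extend to the hinge loss unless P${}={}$NP.

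\section{Conclusions}\label{sec:end}

The tractability of mixed-feature Wasserstein learning does not depend on a product structure. Linear optimization over the discrete support suffices, and for the three smooth losses it is also necessary in the sense of Theorem~\ref{thm:converse}.

Our results concern worst-case complexity. The outer minimization still uses the ellipsoid method, and the reductions use exponentially small radii and tolerances. We leave open whether Theorem~\ref{thm:converse}(i) holds for $p>1$, and which supports are tractable for the hinge loss.

\clearpage
\begin{center}\LARGE E-Companion\end{center}

\section*{Appendix A: Proofs of the Algorithmic Results}

\begin{proof}[\bf Proof of Theorem~\ref{thm:sep}]
Fix $\omega$ and abbreviate $h(z)=h(z,z^n)$. Let $U$ be the concave function whose graph is the upper boundary of $\mathrm{conv}\{(h(z),\omega^\top z):z\in\Z\}$. The point $z^n$ gives the left end of this graph, since it is the only point with $h=0$. By~\eqref{eq:affine} and $|\omega^\top(z-z')|\le\|w\|_1$, the point $z^+$ maximizes $(h(z),\omega^\top z)$ lexicographically, so it gives the right end. Every later oracle answer maximizes $\omega^\top z$ minus a multiple of $h(z)$, and thus also lies on the graph.

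Consider a listed pair $(z,z')$. By concavity, the line through its two images lies weakly above $U$ outside the open interval $(h(z),h(z'))$. Hence $c^\top z''>c^\top z$ implies $h(z)<h(z'')<h(z')$. If instead $c^\top z''=c^\top z$, then $U$ coincides with the line on that interval. The algorithm therefore finds all vertices of the graph.

Because $h$ takes values in $\{0,\dots,K\}$, at most $K-1$ calls split an interval and at most $K$ calls do not. With the initial call, this gives at most $2K$ calls and $K$ new points for each $\omega$. Each query is computed directly from $w$ and at most three binary vectors. The two choices of $\omega$ yield all vertices of $\mathrm{conv}\{(h(z),w^\top z):z\in\Z\}$, and $\Phi$ attains its maximum over this polygon at a vertex.
\end{proof}

For Theorem~\ref{thm:main}, we first treat the maximization over the continuous features. Define
\[
V(e,w,\lambda)=\sup_{x\in\X}\bigl\{L(e+w^\top(x-x^n))-\lambda\|x-x^n\|\bigr\}.
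\]
For $\sigma=\pm1$, obtain $w^\sigma$ from $w$ by setting to zero each entry $j$ for which $\X$ is bounded in the direction $\sigma w_j\mathbf e_j$. Put $\nu(w)=\max_\sigma\ell_\sigma\|w^\sigma\|_*$, which does not depend on $n$. The case $\X=\R^{M_\mx}$ of the next lemma is known \cite{SKM19,BSW}.

\begin{lem}\label{lem:cont}
Assume one of the settings of Theorem~\ref{thm:main}. If $0\le\lambda<\nu(w)$, then $V=\infty$. If $\lambda\ge\nu(w)+\eta$ with $\eta>0$, then $V$ can be computed to within $\eta$ in time polynomial in the encoding length of $(e,w,\lambda,\eta,x^n,\X)$. If $\X=\R^{M_\mx}$, then $V=L(e)$ for all $\lambda\ge\nu(w)$.
\end{lem}

\begin{proof}[\bf Proof of Lemma~\ref{lem:cont}]
Let $\gamma_\sigma(t)=\max\{\sigma w^\top(x-x^n):x\in\X,\ \|x-x^n\|\le t\}$. A convex function on a compact interval is maximized at an endpoint, so
\begin{equation}\label{eq:profile}
V=\max_{\sigma=\pm1}\ \sup_{t\ge0}\ \bigl\{L(e+\sigma\gamma_\sigma(t))-\lambda t\bigr\}.
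\end{equation}
Fix $\sigma$. For $w_j\ne0$, let $r_j\in[0,\infty]$ be the distance that coordinate $j$ can move from $x_j^n$ in the direction of $\sigma w_j$. Coordinates with $w_j=0$ are omitted from the sums below. With $A=\sum_{r_j<\infty}|w_j|r_j$, we have
\[
t\|w^\sigma\|_*\le\gamma_\sigma(t)\le A+t\|w^\sigma\|_*.
\]
The lower bound gives $V=\infty$ if $\lambda<\ell_\sigma\|w^\sigma\|_*$. Convexity gives $L(e+\sigma\gamma)\le L(e)+\ell_\sigma\gamma$ for $\gamma\ge0$. By the upper bound, the objective in~\eqref{eq:profile} is therefore at most $L(e)+\ell_\sigma A-(\lambda-\nu(w))t$, and it equals $L(e)$ at $t=0$. This settles the case $\X=\R^{M_\mx}$, where $A=0$. In the other cases we may discard all $t>T$, for a rational $T\ge\ell_\sigma A/\eta$ of polynomial length.

For $\|\cdot\|_\infty$, we have $\gamma_\sigma(t)=\sum_j|w_j|\min\{t,r_j\}$. For $\|\cdot\|_1$, the value $\gamma_\sigma(t)$ is obtained by filling the coordinates in order of decreasing $|w_j|$. In both cases $\gamma_\sigma$ is piece-wise affine with at most $M_\mx$ rational breakpoints. The objective is convex on each piece, so it suffices to evaluate it at $0$, $T$ and the breakpoints.

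Now let $1<q<\infty$. For $\alpha>0$, the vector with entries
\[
v_j(\alpha)=\min\{r_j,\alpha|w_j|^{1/(q-1)}\}
\]
maximizes the separable function $\sum_j|w_j|v_j-\|v\|_q^q/(q\alpha^{q-1})$ over $0\le v\le r$. It therefore attains $\gamma_\sigma(t)$ at $t=\|v(\alpha)\|_q$. As $\alpha$ ranges over $[0,\infty)$, this covers every finite $t\le\|r\|_q$, and $\gamma_\sigma$ is constant beyond $\|r\|_q$.

The set $J=\{j:v_j(\alpha)=r_j\}$ takes at most $M_\mx+1$ values. They are found by sorting the numbers $r_j^{q-1}/|w_j|$, which can be done exactly because $q$ is a fixed rational. For a given $J$, let $u$ be the $q$-norm of the remaining entries of $v(\alpha)$. These entries attain equality in H\"older's inequality, so the objective becomes
\begin{equation}\label{eq:piece}
L\bigl(e+\sigma(A_J+B_Ju)\bigr)-\lambda(C_J^q+u^q)^{1/q},
\end{equation}
where $A_J=\sum_{j\in J}|w_j|r_j$, $B_J=\|w_{J^c}\|_*$ and $C_J=\|r_J\|_q$. The variable $u$ ranges over an interval. If this interval is unbounded, we shorten it to length $T$, which is valid because $u\le t$. All endpoints are then at most $2^{\poly}$ and can be approximated in polynomial time. On this range, \eqref{eq:piece} is $2^{\poly}$-Lipschitz in $(u,B_J,C_J)$. We may thus round $B_J$, $C_J$ and the endpoints to rationals of polynomial length, at a cost of at most $\eta/3$.

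If $L$ is the log-loss, we replace it with a rational piece-wise polynomial function of uniform error at most $\eta/3$. For a suitable $k=\mathcal O(\log(2+1/\eta))$, use $-e$ below $-k$, zero above $k$, and rounded Taylor polynomials of degree $\mathcal O(k)$ on the unit intervals in between. This degree suffices because the log-loss is analytic, with modulus $\mathcal O(1+|e|)$, on the strip $|\mathrm{Im}\,e|\le2$.

On each polynomial piece, the statement that~\eqref{eq:piece} reaches a given rational value is an existential sentence over the reals with a constant number of variables. Such sentences can be decided in time polynomial in the number, degrees and coefficient lengths of their polynomials \cite{BPR}. Bisection on the value completes the computation.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
We evaluate $G_n$, then evaluate $F$, then bound the search region, and finally minimize $F$. Polynomial bounds in the first two steps also depend on the encoding lengths of $\beta$ and of the required accuracy.

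\emph{Step 1: Evaluating $G_n$.} In classification, let $\underline\lambda(\beta)=\max\{\nu(\beta_\mx),\nu(-\beta_\mx)\}$. In regression, let $\underline\lambda(\beta)$ be the largest of $\nu(\beta_\mx)$, of $\ell_{-1}/\kappa_\my$ if $\Y$ is unbounded above, and of $\ell_{+1}/\kappa_\my$ if $\Y$ is unbounded below. If $\lambda<\underline\lambda(\beta)$, then $G_n=\infty$, either by Lemma~\ref{lem:cont} or by sending $y$ to infinity.

Let $\lambda\ge\underline\lambda(\beta)$. For fixed $(x,y)$, the maximand in $G_n$ is convex in $(h(z,z^n),\beta_\mz^\top z)$ because $k\mapsto-k^{1/p}$ is convex. By Theorem~\ref{thm:sep}, we may restrict $z$ to $2K+1$ candidates that do not depend on $(x,y,\lambda)$.

In classification, $y$ takes two values. In regression, the maximand is convex in $y$ on each side of $y^n$. On an unbounded side it is bounded above, and hence is maximized at $y^n$. We may thus restrict $y$ to $y^n$ and the finite endpoints of $\Y$. For each of the $\mathcal O(K)$ remaining pairs $(z,y)$, Lemma~\ref{lem:cont} handles the supremum over $x$. So $G_n$ can be computed to within $\eta$ in polynomial time whenever $\lambda\ge\underline\lambda(\beta)+\eta$.

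\emph{Step 2: Evaluating $F$ to within $\delta'\in(0,1)$.} Let $\psi(\lambda)$ be the objective in~\eqref{eq:dual}. It is convex. Since each $G_n$ is nonincreasing in $\lambda$,
\begin{equation}\label{eq:slope}
\psi(\lambda')\le\psi(\lambda)+\epsilon(\lambda'-\lambda)\qquad\text{for }\lambda'\ge\lambda.
\end{equation}
Let $e_n$ be the score of sample $n$. Choose a rational $\lambda_1\ge\underline\lambda(\beta)+2$ of polynomial length with
\[
\lambda_1\ge\lip(L)\max\bigl\{\|\beta_\mx\|_*,\ \|\beta_\mz\|_1/\kappa_\mz,\ (1+2\max_n|e_n|)/\kappa_\my\bigr\}.
\]
Changing first $y$ and then $(x,z)$ shows that $l_\beta(\xi)-l_\beta(\xi^n)\le\lambda_1d(\xi,\xi^n)$. Hence $\psi$ increases beyond $\lambda_1$.

Let $J$ be the least positive integer with $\epsilon\lambda_1(2/3)^J\le\delta'/2$, and set $\eta=\delta'/(4(\epsilon+J+1))$. Compute a rational $\lambda_0\in[\underline\lambda(\beta)+\eta,\underline\lambda(\beta)+2\eta]$. By~\eqref{eq:slope}, restricting $\lambda$ to $[\lambda_0,\lambda_1]$ costs at most $2\epsilon\eta$.

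Perform $J$ rounds of ternary search. In each round, evaluate $\psi$ to within $\eta$ at the two trisection points and discard the outer third next to the larger estimate. By convexity, a round increases the minimum over the current interval by at most $2\eta$. Return an $\eta$-accurate value at the final right endpoint. By~\eqref{eq:slope}, the total error is at most $2\epsilon\eta+2J\eta+\delta'/2+\eta\le\delta'$. Each evaluation of $\psi$ visits each sample once, so the work is $N\cdot\poly$.

\emph{Step 3: Bounding the coefficients.} We have $F(0)\le2^{\poly(M,b)}$. Suppose that $F(\beta)\le F(0)$. For $\xi\in\Xi$, set $D=\max_nd(\xi,\xi^n)$. Moving a fraction $\epsilon/(\epsilon+D)$ of every sample to $\xi$ is feasible in~\eqref{eq:problem}. Since losses are nonnegative,
\begin{equation}\label{eq:coercive}
l_\beta(\xi)\le(1+D/\epsilon)F(0).
\end{equation}
There are constants $c_1,c_2>0$, depending only on $L$, such that $\max\{L(e),L(-e)\}\ge c_1|e|-c_2$. In regression, they can be chosen so that $L(e)\ge c_1|e|-c_2$.

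The set $\X\times\Z$ has a spanning set of at most $M$ points of polynomial encoding length. Apply~\eqref{eq:coercive} at these points, with both labels in classification and with $y=y^1$ in regression. Their scores are then at most $2^{\poly(M,b)}$ in absolute value. By Cramer's rule, some $\beta'$ with $\|\beta'\|_\infty\le B:=2^{\poly(M,b)}$ has the same scores at these points, and hence on all of $\X\times\Z$. Thus $F(\beta')=F(\beta)$, and $[-B,B]^M$ contains a minimizer.

\emph{Step 4: Minimizing $F$.} By \cite[Theorem~4.3.13]{GLS}, a convex function on $\R^M$ given by an approximate evaluation oracle can be weakly minimized in oracle-polynomial time over any centered convex body with a weak membership oracle. That is, one finds a point whose value exceeds the value at any point of the $\delta$-interior of the body by at most $\delta$. The function $F$ is finite and convex. Apply this result with tolerance $\delta/2$ to $[-B-1,B+1]^M$, using Step~2 as the oracle, and evaluate $F$ once more at the output. The number and the lengths of the queries are polynomial in $M$, $b$, $\log N$ and $\log(1/\delta)$, which proves the stated bound.
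\end{proof}

\section*{Appendix B: Proofs of the Converse and Its Consequences}

Two lemmas prepare the proof of Theorem~\ref{thm:converse}. The first expresses $F$ in closed form at small radii.

\begin{lem}\label{lem:small}
Let $\X=\R^{M_\mx}$, $\kappa_\mz\le\kappa_\my$ and $\epsilon\le\kappa_\mz/N$. Let $\Lambda(\beta)$ be the maximum of $\underline\lambda(\beta)$ and the quotients
\begin{equation}\label{eq:quot}
\frac{l_\beta(x^n,z,y)-l_\beta(\xi^n)}{\kappa_\mz d_\mz(z,z^n)+\kappa_\my d_\my(y,y^n)},\qquad n\in[N],\quad(z,y)\ne(z^n,y^n),
\end{equation}
where $y=y^n$ in regression. Then $F=R+\epsilon\Lambda$.
\end{lem}

\begin{proof}[\bf Proof of Lemma~\ref{lem:small}, for $\Y=\{\pm1\}$ or $\Y=\R$]
We state and use the lemma only for these two output supports. At $\lambda=\Lambda(\beta)$, Lemma~\ref{lem:cont} and Step~1 above give $G_n=l_\beta(\xi^n)$. The objective in~\eqref{eq:dual} then equals $R+\epsilon\Lambda$, and larger values of $\lambda$ are worse.

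If $\lambda<\Lambda(\beta)$, then either $G_n=\infty$, or $\Lambda$ is attained by a quotient. Its denominator is at least $\kappa_\mz$. Since $G_n\ge l_\beta(\xi^n)$ for every $n$, the objective is at least $R+\lambda\epsilon+(\Lambda-\lambda)\kappa_\mz/N\ge R+\epsilon\Lambda$.
\end{proof}

The second lemma extracts a point of $\Z$ from a fitted model. Fix $u^0\in\Z$, and for $z\in\Z\setminus\{u^0\}$ write
\[
v(z)=\frac{z-u^0}{d_\mz(z,u^0)}.
\]
The nonzero entries of $v(z)$ have absolute value in $[1/K,1]$, and their positions determine $z$.

\begin{lem}\label{lem:decode}
In the setting of Theorem~\ref{thm:converse}, let a rational vector $w$ and a rational $g\in(0,1]$ be given. Suppose that some $z^\star\in\Z\setminus\{u^0\}$ satisfies
\[
w^\top v(z^\star)\ge1,\qquad w^\top v(z^\star)\ge w^\top v(z)+g\quad\forall z\in\Z\setminus\{u^0,z^\star\}.
\]
Then $z^\star$ can be computed with one call to the learning routine, in time polynomial in $\|w\|_1$ and the encoding lengths of $w$, $g$ and the spanning set.
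\end{lem}

\begin{proof}[\bf Proof of Lemma~\ref{lem:decode}]
We construct data whose empirical risk minimizer has discrete coefficients proportional to $w$, and in which one sample, the probe, has a much steeper loss than all others. At a small radius, the adversary moves only the probe. The gradient of the empirical risk at the fitted model then reveals its destination.

Let $m$ be the least integer that is at least $2$, $\|w\|_1$ and the size of the spanning set. List the spanning set as $u^1,\dots,u^m$, with repetitions if necessary. For a small rational $\eta>0$, set
\[
\kappa_\my=1,\qquad\kappa_\mz=\eta/20,\qquad\epsilon=\eta^5,\qquad\delta=\eta^{12}.
\]
Throughout this proof, $C$ and the constants in $\mathcal O(\cdot)$ are bounded by $2^{\poly(M_\mz,m)}$ and do not depend on $\eta$ or $g$. Every smallness requirement below holds for $\eta=g/2^{P(M_\mz,m)}$, where $P$ is a suitable fixed polynomial. This $\eta$ has polynomial encoding length.

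\emph{Step 1: The data.} In classification, use the absolute value as the norm and take the following samples $(x,z,y)$:
\[
\begin{array}{ll}
\text{anchors:}&(y-\eta w^\top u^i,\ u^i,\ y)\quad\text{for }i\in[m],\ y=\pm1,\\
\text{counterweights:}&2m\text{ copies of }(1-\eta w^\top u^0,\ u^0,\ +1),\\
\text{probe:}&(2-\eta w^\top u^0,\ u^0,\ -1).
\end{array}
\]
Let $t>0$ solve $2mL'(t)=L'(-2t)$, and put $s=-L'(-2t)$. For the smooth hinge loss, $t=1-1/(2m)$ and $s=1$. For the log-loss, the equation reads $2m/(1+\exp(t))=1/(1+\exp(-2t))$, and its solution satisfies $2m-1\le\exp(t)\le4m-1$. In both cases $3/4\le t\le\log(4m)$ and $1/2\le s\le1$.

At $\beta^\circ=(0,t,t\eta w)$, the argument of $L$ is $-2t$ for the probe and $t$ for all other samples. The three groups contribute
\[
-s(0,1,0),\qquad -s(1,\,1-\eta w^\top u^0,\,u^0),\qquad s(1,\,2-\eta w^\top u^0,\,u^0)
\]
to $N\nabla R(\beta^\circ)$. These vectors sum to zero.

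In regression, the samples $(z,y)$ are the anchors $(u^i,\eta w^\top u^i)$ for $i\in[m]$, $2m$ counterweights $(u^0,\eta w^\top u^0+\tau/(2m))$, and the probe $(u^0,\eta w^\top u^0-\tau)$. Put $t=1$, $s=\tau$ and $\beta^\circ=(0,\eta w)$. The residuals in the three groups are $0$, $-\tau/(2m)$ and $\tau$, so again $\nabla R(\beta^\circ)=0$.

In either case, let $f_n$ be the loss of sample $n$ as a function of its score. The derivative $f_n'$ is $1$-Lipschitz. Its value $s_n$ at $\beta^\circ$ equals $s$ for the probe and satisfies $|s_n|\le s/(2m)$ for every other sample. For small $\eta$, Lemma~\ref{lem:small} applies.

\emph{Step 2: The maximal quotient.} Let $\mathcal B$ be the Euclidean ball of radius $\eta^2$ around $\beta^\circ$. On $\mathcal B$, the sample scores vary by $\mathcal O(\eta^2)$, and
\[
\beta_\mz^\top(z-z^n)=t\eta\,w^\top(z-z^n)+\mathcal O(\eta^2).
\]
A quotient~\eqref{eq:quot} with $y=y^n$ therefore equals
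\[
20\,t\,s_n\,\frac{w^\top(z-z^n)}{d_\mz(z,z^n)}+\mathcal O(\eta).
\]
Let $\rho(\beta)$ be the quotient that moves the probe to $z^\star$ and keeps its output. Up to errors $\mathcal O(\eta)$, the following bounds hold on $\mathcal B$.
\begin{itemize}
\item We have $\rho\ge20ts$, and $\rho$ exceeds the probe's other quotients with $y=y^n$ by at least $20tsg$.
\item The quotients of other samples with $y=y^n$ are at most $20ts\|w\|_1/(2m)\le10ts$.
\item A quotient that flips a label is at most $4t\le8ts$. Indeed, its denominator is at least $1$, the argument of $L$ changes by at most $4t$, and $\lip(L)=1$.
\item The threshold $\underline\lambda(\beta)$ is $t\le2ts$ in classification and $\tau=ts$ in regression.
\end{itemize}
For small $\eta$, we conclude that $F=R+\epsilon\rho$ on $\mathcal B$, with $\rho=\mathcal O(1)$.

\emph{Step 3: The location of the fitted model.} Let $\beta$ be $\delta$-optimal, and let $S$ be the subspace of models whose scores vanish on $\X\times\Z$. The functions $F$, $R$ and $\nabla R$ are invariant under translations in $S$. Our output will depend only on $\nabla R(\beta)$, so we may assume that $\Delta=\beta-\beta^\circ$ is orthogonal to $S$.

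Let $D$ be the largest absolute score that $\Delta$ assigns to an anchor. We claim that $\|\Delta\|_2=\mathcal O(D)$. In classification, the scores of the two anchors at $u^i$ differ by $2\Delta_\mx$, so $|\Delta_\mx|\le D$. In both settings it follows that $|\Delta_0+\Delta_\mz^\top u^i|=\mathcal O(D)$ for all $i\in[m]$. Since $\Delta\perp S$, the vector $(\Delta_0,\Delta_\mz)$ lies in the span of the binary vectors $(1,u^i)$. Cramer's rule, applied to the Gram matrix of a basis among them, proves the claim.

Because $\nabla R(\beta^\circ)=0$, the difference $N(R(\beta)-R(\beta^\circ))$ is the sum of the first-order Taylor remainders of the $f_n$. These are nonnegative by convexity. For an anchor, $f_n''\ge1/C$ within distance $1/C$ of its score at $\beta^\circ$. After enlarging $C$, we obtain
\[
R(\beta)-R(\beta^\circ)\ge\min\{\|\Delta\|_2^2,1\}/C.
\]
On the other hand,
\[
R(\beta)\le F(\beta)\le F(\beta^\circ)+\delta=R(\beta^\circ)+\mathcal O(\eta^5).
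\]
Thus $\|\Delta\|_2=\mathcal O(\eta^{5/2})\le\eta^2/2$ for small $\eta$.

\emph{Step 4: Decoding.} On $\mathcal B$, the gradient of $R+\epsilon\rho$ is $\mathcal O(1)$-Lipschitz because $\epsilon\le\kappa_\mz$. A step of length $\eta^6$ from $\beta$ along $-\nabla F(\beta)$ stays in $\mathcal B$ and decreases $F$ by at least $\eta^6\|\nabla F(\beta)\|_2-\mathcal O(\eta^{12})$. This decrease cannot exceed $\delta$, so $\|\nabla F(\beta)\|_2=\mathcal O(\eta^6)$.

Let $f$ be the loss function of the probe and $e$ its score at $\beta$. Then
\[
\kappa_\mz\nabla_{\beta_\mz}\rho(\beta)=\frac{f'(e+\beta_\mz^\top(z^\star-u^0))\,z^\star-f'(e)\,u^0}{d_\mz(z^\star,u^0)}=s\,v(z^\star)+\mathcal O(\eta).
\]
Since $\nabla R=\nabla F-\epsilon\nabla\rho$, it follows that
\[
-\frac{\kappa_\mz}{\epsilon}\nabla_{\beta_\mz}R(\beta)=s\,v(z^\star)+\mathcal O(\eta).
\]
The left-hand side can be computed to within $\eta$ from $\beta$ and the data. Let $\underline s=1/2$ in classification and $\underline s=\tau$ in regression. For small $\eta$, the computed entries that exceed $\underline s/(2K)$ in absolute value are exactly those where $z^\star$ differs from $u^0$.
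\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:converse}]
The claim is trivial if the spanning set is a single point. Otherwise we maintain an incumbent $u^0\in\Z$, starting from a point of the spanning set. We first break ties, and we then use Lemma~\ref{lem:decode} to improve the incumbent.

Write $p=p_1/p_2$ with positive integers $p_1,p_2$. The number $c^\top v(z)$ and all entries of $v(z)$ have the form $A/k^{1/p}$ with integers $|A|\le\|c\|_1+1$ and $k\in[K]$. Two distinct numbers of this form differ by at least
\[
\theta=\frac{K^{-2p_2}}{p_1(\|c\|_1+1)^{p_1}}.
\]
If they have the same sign, this follows from the mean value theorem, because their $p_1$-th powers differ by at least $K^{-2p_2}$. Otherwise they differ by at least $1/K\ge\theta$.

Set $\zeta=\theta/8$ and $c'=c+(\zeta,\zeta^2,\dots,\zeta^{M_\mz})$. Let $z^\star$ maximize the vector $(c^\top v(z),v(z))$ lexicographically over $z\ne u^0$. It is unique because $v(z)$ determines $z$. For any other $z\ne u^0$, suppose that the two vectors first differ in position $j\in\{0,\dots,M_\mz\}$. Then
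\[
c'^\top(v(z^\star)-v(z))\ge\theta\zeta^j-2\sum_{i>j}\zeta^i\ge\theta\zeta^j/2\ge g_0:=\theta\zeta^{M_\mz}/2.
\]
Note that $z^\star$ also maximizes $c^\top v(z)$.

For part (i), take $w=2a(u^0)+c'/\|c'\|_1$. Since $p=1$, equation~\eqref{eq:affine} gives $a(u^0)^\top v(z)=1$ for all $z\ne u^0$. Hence $w^\top v(z)=2+c'^\top v(z)/\|c'\|_1\ge1$, and $\|w\|_1\le2M_\mz+1$. Lemma~\ref{lem:decode}, with $g=\min\{1,g_0/\|c'\|_1\}$, finds $z^\star$ in polynomial time. If $c^\top z^\star\le c^\top u^0$, then $u^0$ is optimal. Otherwise
\[
c^\top(z^\star-u^0)\ge c^\top v(z^\star)\ge\frac1K\max_{z\in\Z}c^\top(z-u^0),
\]
and we replace $u^0$ with $z^\star$. The optimality gap is an integer, is initially at most $\|c\|_1$, and shrinks by a factor of at most $1-1/K$ in each round. This gives the stated number of calls.

For part (ii), take $w=2Kc'$ and $g=g_0$. If $u^0$ is not optimal, then $c'^\top v(z^\star)\ge1/K-2\zeta\ge1/(2K)$, and Lemma~\ref{lem:decode} returns the improving point $z^\star$. If $u^0$ is optimal, the procedure of the lemma still stops within its time bound and returns some binary vector. We accept the output if it belongs to $\Z$ and improves the objective, and we stop otherwise. There are at most $\|c\|_1$ improvements.
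\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:graphs}]
Linear optimization over $\Z_H$ is binary quadratic optimization on $H$. For bounded treewidth it takes polynomial time \cite{CHJ}, and Theorem~\ref{thm:main} applies.

A minor-closed class of unbounded treewidth contains all planar graphs \cite{RS}. Maximizing $\sum_iu_i-2\sum_{ij\in E}u_iu_j$ solves the maximum independent set problem, which is NP-hard on planar graphs \cite{GJS}. The coefficients are bounded, and membership in $\Z_H$ is easy to test. By Theorem~\ref{thm:converse}(ii), it remains to exhibit a spanning set. Every polynomial map $\phi$ of degree at most two satisfies, for binary $u$,
\begin{equation}\label{eq:quad}
\phi(u)=\phi(0)+\sum_iu_i[\phi(\mathbf e_i)-\phi(0)]+\sum_{i<j}u_iu_j[\phi(\mathbf e_i+\mathbf e_j)-\phi(\mathbf e_i)-\phi(\mathbf e_j)+\phi(0)].
\end{equation}
Thus the points of $\Z_H$ with $\|u\|_1\le2$ form a spanning set.
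\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:logic}]
In case (i), the constraint matrix is totally unimodular. In case (ii), each connected component of the constraints has at most two solutions. Linear optimization takes polynomial time in both cases, and Theorem~\ref{thm:main} applies.

For the remaining languages we use Post's lattice \cite{BCRV,CKZ}. Since $\Gamma$ contains the constants, its polymorphisms form an idempotent clone. The clones $\mathrm R_2$, $\mathrm M_2$ and $\mathrm D_1$ correspond to cases (i) and (ii). Every other idempotent clone is contained in $\mathrm S_{12}^2$, $\mathrm S_{02}^2$ or $\mathrm L_2$, and therefore preserves one of the relations
\[
u_1+u_2\le1,\qquad u_1+u_2\ge1,\qquad u_1\oplus u_2=u_3.
\]
A relation preserved by all polymorphisms of $\Gamma$ is definable by an existentially quantified conjunction of $\Gamma$-constraints and equalities. None of these three relations has two identical coordinates, so the equalities can be removed by identifying variables.

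Given a graph, introduce a feature $u_i$ for each vertex. For each edge $ij$, add a copy of the definition on $(u_i,u_j)$, and treat all its other variables as new features. For the parity relation, these include the feature $u_i\oplus u_j$. Linear optimization with coefficients in $\{0,\pm1\}$ over the resulting $\Gamma$-support solves maximum independent set, minimum vertex cover or maximum cut, respectively. Membership is easy to test, so we again need only a spanning set.

Complement $u$ in the second case. In all three cases, the feasible vectors $u$ then form a set that is closed under changing ones to zeros. Given $u$, the block of new features for edge $ij$ ranges, independently of the other blocks, over a constant-size set determined by $(u_i,u_j)$. Choose a default element of each such set.

The map from a feasible $u$ to its default solution is the restriction of a polynomial map of degree at most two. By~\eqref{eq:quad}, its values lie in the affine hull of the default solutions with $\|u\|_1\le2$. Any other solution differs from a default solution by a sum of changes to single blocks. A change to block $ij$ is also available at the vector that agrees with $u$ on $\{i,j\}$ and vanishes elsewhere. Hence the solutions with $\|u\|_1\le2$ and at most one non-default block form a spanning set. They can be listed in polynomial time, and Theorem~\ref{thm:converse}(ii) applies.
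\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:hinge}]
Let $\overline F$ and $\overline G_n$ refer to the support $\B^K$. Since $F\le\overline F$, it suffices to show that $\inf\overline F\le\inf F$. Take any $\beta$ and any $\lambda\ge\|\beta_\mx\|_*$; smaller values of $\lambda$ make~\eqref{eq:dual} infinite. Obtain $\beta'$ by clipping each entry of $\beta_\mz$ to $[-\lambda\kappa_\mz,\lambda\kappa_\mz]$. Under $\beta'$, no change of features gains more than it costs. Therefore
\[
\overline G_n(\beta',\lambda)=\max_{y=\pm1}\bigl\{l_{\beta'}(x^n,z^n,y)-\lambda\kappa_\my d_\my(y,y^n)\bigr\}.
\]
We show that each term is at most $G_n(\beta,\lambda)$. This is clear if $l_{\beta'}(x^n,z^n,y)=0$, because $G_n\ge0$. Otherwise, obtain $z\in\Z$ from $z^n$ by setting to zero all entries $j$ with $y\beta_{\mz,j}>\lambda\kappa_\mz$. Since $\min\{y\beta_{\mz,j},\lambda\kappa_\mz\}\le y\beta'_{\mz,j}$,
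\begin{align*}
l_\beta(x^n,z,y)-\lambda\kappa_\mz h(z,z^n)
&\ge1-y(\beta_0+\beta_\mx^\top x^n)-\sum_j\min\{y\beta_{\mz,j},\lambda\kappa_\mz\}z_j^n\\
&\ge l_{\beta'}(x^n,z^n,y).
\end{align*}
Thus $\overline G_n(\beta',\lambda)\le G_n(\beta,\lambda)$ for all $n$, and Observation~\ref{obs:dual} gives the claim.
\end{proof}

\end{document}
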